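# BRACKETING INEQUALITIES AND THE CENTRAL LIMIT THEOREM FOR OPERATOR-VALUED MARTINGALE DIFFERENCE ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether bracketing entropy controls martingale differences whose values are self-adjoint operators, where the usual stratification argument is not available. For bounded $d\times d$ matrices with bounded brackets in the Loewner order, we bound the supremum of the operator norm by the entropy integral, with no dimension factor, plus the matrix Freedman terms up to powers of $\log d$. The brackets need only have small conditional second moments in each single direction. The bound fails for unbounded brackets. For brackets on the squared increments we remove the extra logarithms. Under a trace class envelope and a Lindeberg condition, this gives a uniform CLT in infinite dimension that extends Ossiander's theorem.

*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 60B20, 60G42.

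*Key words and phrases.* central limit theorem, martingale difference array, bracketing entropy, Loewner order, matrix Freedman inequality.

## 1. Introduction and the main results

Bae, Jun and Levental [3] study the uniform CLT for real martingale difference arrays under bracketing entropy. Like Ossiander [13], they use chaining with stratification: at each sample point, the chain is stopped at the first level where the bracket is too wide. Remark 1 of [3] discusses whether this device can be avoided.

If the summands are self-adjoint operators, the device is lost. A bracket can be wide in one direction and narrow in another, and brackets of different levels need not commute. Nor can brackets be intersected, since only comparable operators have an infimum (Kadison [8]). It is natural to ask whether bracketing entropy still controls the process in operator norm.

The question has two forms. Definition 1 of [3] is stated through order, and Definition 2 through squared increments. For operators these differ, because $\pm Y\le\Delta$ does not imply $Y^2\le\Delta^2$. We answer both forms.

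The closest earlier results are the bracketing theorems of Nishiyama [11] for real arrays, and the Freedman inequalities for a single matrix martingale of Oliveira [12], Tropp [15], Minsker [10], and Martinez-Taboada and Ramdas [9]. Combining the latter with generic chaining as in Dirksen [6] needs entropy in the supremum norm, which excludes most classes of indicators. Franguridi and Moon [7] treat families of sub-Gaussian matrices. We know of no earlier bound in terms of brackets in the Loewner order.

Let $H$ be a separable Hilbert space of dimension $d\le\infty$. We write $\|\cdot\|$ for the operator norm and $\le$ for the Loewner order. For each $f\in\mathcal F$, let $(V_j(f))_{j\le n}$ be martingale differences with respect to $(\mathcal E_j)$. Their values are self-adjoint Hilbert–Schmidt operators, and $E\operatorname{tr}V_j(f)^2<\infty$. Put
$$E_{j-1}=E(\cdot\mid\mathcal E_{j-1}),\qquad S(f)=\sum_{j\le n}V_j(f).$$
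Fix an event $G$ and numbers $M,\delta>0$. Bounds on conditional moments are understood almost surely. The letter $C$ denotes universal constants.

**Definition 1.** Let $d<\infty$. An *order bracket* for $A\subset\mathcal F$ is an adapted sequence $(\Delta_j)$ with $\pm(V_j(f)-V_j(g))\le\Delta_j$ for all $f,g\in A$. Its size is
$$w(\Delta)=\Big(\sum_j\sup_{|v|=1}E_{j-1}\langle\Delta_jv,v\rangle^2\Big)^{1/2}.$$
Let $N_{[\,]}(\epsilon)$ be the least cardinality of a partition of $\mathcal F$ whose members have order brackets with $\|\Delta_j\|\le M$, and with $w(\Delta)\le\epsilon$ on $G$.

**Definition 2.** A *square bracket* for $A$ is an adapted sequence $(D_j)$ with $E\operatorname{tr}D_j<\infty$ and $(V_j(f)-V_j(g))^2\le D_j$ for all $f,g\in A$. Its size is $\|\sum_jE_{j-1}D_j\|^{1/2}$. Let $N_\square(\epsilon)$ be the least cardinality of a partition whose members have square brackets of size at most $\epsilon$ on $G$. A *square envelope* is an adapted sequence $(\Gamma_j)$ with $E\operatorname{tr}\Gamma_j<\infty$ and $V_j(f)^2\le\Gamma_j$ for all $f$.

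For either number, write $J(\delta)=\int_0^\delta[\log N(\epsilon)]^{1/2}d\epsilon$. As in [11], the conditional moments of the brackets themselves are controlled. In [3] the conditional hypothesis is stated for pairs $f,g$ only, and we claim nothing under that weaker hypothesis alone. Our variance condition is
$$\Big\|\sum_jE_{j-1}V_j(f)^2\Big\|\le\delta^2\quad\text{on }G,\text{ for every }f\in\mathcal F.\tag{1}$$

**Theorem 1.** *Let $d<\infty$ and $\ell=\log(ed)$. Suppose that (1) holds and that $\|V_j(f)\|\le M$ for all $j$ and $f$. Let $t\ge0$. Then on $G$, outside an event of probability at most $Ce^{-t}$,*
$$\sup_f\|S(f)\|\le C\Big[J_{[\,]}(\delta)+M\log N_{[\,]}(\delta)+\delta(\ell^{3/2}+\sqrt t)+M(\ell^3+t)\Big].$$

*Remark 1.* The first two terms are those of the scalar bracketing bound for one fixed direction $v$. Up to powers of $\ell$, the others are those of the matrix Freedman inequality for one fixed $f$. Thus the complexity of $\mathcal F$ and the dimension enter additively. Bracketing the norms $\|V_j(f)-V_j(g)\|$ instead can cost a factor $d$ in the entropy integral. We do not know the best powers of $\ell$.

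For real arrays a bracket can always be cut down to the envelope. For matrices, the condition $\|\Delta_j\|\le M$ cannot be dropped.

**Example 1.** Let $e_0,\dots,e_m$ be an orthonormal basis, with $m=n^4$ and $d=m+1$. Let the $k_j$ be uniform on $\{1,\dots,m\}$ and the $\eta_j$ be random signs, all independent. For $f\subset\{1,\dots,m\}$ with $|f|\le n$, put
$$V_j(f)=\eta_j1\{k_j\in f\}(e_0e_{k_j}^*+e_{k_j}e_0^*).$$
Then $\|V_j(f)\|\le1$, and (1) holds with $\delta=1$. The whole class has the order bracket
$$\Delta_j=n^{-1}e_0e_0^*+ne_{k_j}e_{k_j}^*,$$
and $w(\Delta)^2\le\|\sum_jE\Delta_j^2\|=1/n$. Below the scale $n^{-1/2}$, partition the class into its at most $d^n$ singletons. If unbounded brackets were admitted, we would thus have $N_{[\,]}(1)=1$ and $J_{[\,]}(1)\le\sqrt{\log d}$.

With probability tending to one the $k_j$ are distinct. Then $f=\{k_1,\dots,k_n\}$ gives $\|S(f)\|=\sqrt n=(d-1)^{1/8}$, which exceeds every power of $\log d$.

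Square brackets need no boundedness, and they lose no logarithms.

**Theorem 2.** *Suppose that (1) holds. Let $F_j\ge\sup_f\|V_j(f)\|$ be adapted and square integrable, and put*
$$L_M=\sum_j\big(F_j1\{F_j>M\}+E_{j-1}F_j1\{F_j>M\}\big).$$
*Let $1\le r<\infty$. Suppose that either $r=d$, or $\sum_jE\operatorname{tr}\Gamma_j\le r\delta^2$ for some square envelope. Let $\ell=\log(er)$ and $t\ge0$. Then on $G$, outside an event of probability at most $Ce^{-t}$,*
$$\sup_f\|S(f)\|\le C\Big[J_\square(\delta)+M\log N_\square(\delta)+\delta\sqrt{\ell+t}+M(\ell+t)+L_M\Big].$$

Now consider an array $\{V_{nj}(f):j\le j(n)\}$, and give the objects of the $n$-th row the index $n$. Let $B(\mathcal F,H)$ be the space of bounded maps from $\mathcal F$ to the compact self-adjoint operators, with norm $\sup_f\|\cdot\|$.

**Theorem 3.** *Let $(\mathcal F,\rho)$ be a totally bounded pseudometric space, and let $P(G_n)\to1$. Suppose that the rows have square envelopes with $\sup_n\sum_jE\operatorname{tr}\Gamma_{nj}<\infty$. Suppose also that*
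$$\Big\|\sum_jE_{n,j-1}(V_{nj}(f)-V_{nj}(g))^2\Big\|\le\rho^2(f,g)\quad\text{on }G_n,\text{ for all }f,g,\tag{2}$$
$$\sum_jEF_{nj}^21\{F_{nj}>\eta\}\to0\quad\text{for every }\eta>0,\tag{3}$$
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}J_{\square,n}(\delta)=0.\tag{4}$$
*Then, for every $x>0$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\Big(\sup_{\rho(f,g)\le\delta}\|S_n(f)-S_n(g)\|>x\Big)=0.$$
*If in addition the finite dimensional distributions of $S_n$ converge, for the operator norm, to those of a Gaussian process, then $S_n\Rightarrow Z$ in $B(\mathcal F,H)$. Here $Z$ is a version of that process with uniformly $\rho$-continuous paths.*

*Proof of Theorem 3.* Apply Theorem 2 to the differences $V_{nj}(f)-V_{nj}(g)$, indexed by the pairs with $\rho(f,g)\le\delta$. Since $(X+Y)^2\le2X^2+2Y^2$, this class has envelopes $2F_{nj}$ and $4\Gamma_{nj}$, and bracketing numbers at most $N_{\square,n}(\epsilon/2)^2$. Its entropy integral is therefore at most $3J_{\square,n}(\delta)$.

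Take $t=1/\delta$, and take $r$ to be a constant multiple of $\delta^{-2}$. For small fixed $\delta$, (4) keeps the bracketing number at $\delta$ bounded as $n\to\infty$. By (3), $EL_M\to0$. Let $n\to\infty$, then $M\downarrow0$, then $\delta\downarrow0$. This gives the first assertion.

For the second, identify $S_n$ isometrically with the real process $(f,v)\mapsto\langle S_n(f)v,v\rangle$. Here $v$ ranges over the unit ball of $H$, which is compact and metrizable in the weak topology. A compact set of compact operators gives an equicontinuous set of quadratic forms on this ball. Hence the first assertion, and the tightness of $S_n(f)$ on a finite net, make the real process asymptotically equicontinuous. Theorems 1.5.4 and 1.5.7 of [17] complete the proof. $\square$

The main step in the proof of Theorem 1 is the following proposition. It removes the wide brackets in all directions at once.

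**Proposition 1.** *Let $d<\infty$ and $\ell=\log(ed)$. Let $(Y_j)_{j\le n}$ be self-adjoint martingale differences, and let $(\Delta_j)$ be adapted, with $\pm Y_j\le\Delta_j$ and $\|\Delta_j\|\le M$. Suppose that $w(\Delta)\le\epsilon$ and $\|\sum_jE_{j-1}Y_j^2\|\le\sigma^2$ on $G$. Let $a,u>0$ and $\mu=\min(M,ad)$.*

*Then the following holds on $G$, outside an event of probability at most $e^{-u}$. For every unit vector $v$ there is a set $\Lambda\subset\{1,\dots,n\}$, containing all $j$ with $\langle\Delta_jv,v\rangle>a$, such that*
$$\sum_{j\notin\Lambda}\langle Y_jv,v\rangle+4a|\Lambda|\le C\Big(\frac{\epsilon^2}a+au+\sigma\sqrt\ell+\mu\ell^2\Big).$$

## 2. Proof of Theorem 1

The first two lemmas also serve for Theorem 2. Let $N$ be either bracketing number, and let $r=d$ in the case of Theorem 1. We may assume $J(\delta)<\infty$. Put
$$u=\log(er)+t+\log N(\delta),\qquad u_q=2^qu.$$

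**Lemma 1.** *There are numbers $a_q$, $q\ge0$, with $a_0=M+\delta/\sqrt u$, $\sqrt2\le a_{q-1}/a_q\le2\sqrt2$, and*
$$\sum_qa_qu_q\le C\big(J(\delta)+\delta\sqrt u+Mu\big).\tag{5}$$
*There are also nested partitions $\mathcal A_q$ of $\mathcal F$ with $|\mathcal A_q|\le e^{2u_q}$, whose members have brackets of size at most $\epsilon_q:=a_q\sqrt{u_q}$ on $G$.*

*Proof.* Put $\epsilon_0=\delta+M\sqrt u$. Let $\epsilon_q=\epsilon_{q-1}/2$ if $\log N(\epsilon_{q-1}/2)\le u_q$, and let $\epsilon_q=\epsilon_{q-1}$ otherwise. Then $\log N(\epsilon_q)\le u_q$ for all $q$. Take for $\mathcal A_q$ the common refinement of minimal partitions at the scales $\epsilon_0,\dots,\epsilon_q$. Each cell inherits its bracket from the last of these partitions. Put $a_q=\epsilon_q/\sqrt{u_q}$.

At a halving step, $a_qu_q=a_{q-1}u_{q-1}/\sqrt2$. At any other step, $u_q<\log N(\epsilon_q/2)$. Summing a geometric series, the steps of the second kind with $\epsilon_q=2^{-k}\epsilon_0$ contribute at most
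$$C2^{-k}\epsilon_0[\log N(2^{-k-1}\epsilon_0)]^{1/2}.$$
Hence each partial sum $\Sigma$ in (5) satisfies $\Sigma\le a_0u+\Sigma/\sqrt2+CJ(\epsilon_0)$. Finally, $J(\epsilon_0)\le J(\delta)+Mu$. $\square$

The next lemma is the matrix Freedman inequality. Its trace form follows the argument of Minsker [10].

**Lemma 2.** *Let $X_j$ be adapted and self-adjoint, with $\|X_j\|\le1$ and $E\operatorname{tr}X_j^2<\infty$. Put $Z=\sum_j(X_j-E_{j-1}X_j-E_{j-1}X_j^2)$. For $y\ge2$,*
$$P\Big(\sup_{|v|=1}\langle Zv,v\rangle>y\Big)\le2\min\Big(d,\sum_jE\operatorname{tr}X_j^2\Big)e^{-y}.$$

*Proof.* Let $d<\infty$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\log E_{j-1}e^{X_j}\le E_{j-1}(X_j+X_j^2)$. Lemma 2.1 of [15] states that subtracting such predictable bounds makes the trace exponential a supermartingale. So $E\operatorname{tr}e^Z\le d$, and therefore
$$E\operatorname{tr}(e^Z-I-Z)\le\sum_jE\operatorname{tr}X_j^2.$$
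The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. Markov's inequality gives both bounds.

If $d=\infty$, apply this to $\Pi X_j\Pi$ for finite rank projections $\Pi\uparrow I$. Use $(\Pi X_j\Pi)^2\le\Pi X_j^2\Pi$ and Fatou's lemma. $\square$

Choose a point in every cell of $\mathcal A_q$, and let $\pi_qf$ be the point in the cell of $f$. Apply Lemma 2 with $y=7u$ to
$$X_j=\pm a_0^{-1}V_j(\pi_0f)1\{F_j\le M\},$$
where $F_j=M$ in the case of Theorem 1. We have $\delta^2/a_0^2\le u$, and the minimum in Lemma 2 is at most $ru$. So on $G$, outside an event of probability at most $4rue^{-5u}\le Ce^{-t}$,
$$\sup_f\|S(\pi_0f)\|\le8a_0u+L_M.\tag{6}$$
In Theorem 1, $L_M=0$.

*Proof of Theorem 1.* Let $\Delta_{q,j}$ be the bracket of the cell of $f$ in $\mathcal A_q$, and put
$$Y_{q,j}=V_j(\pi_{q+1}f)-V_j(\pi_qf).$$
Both depend on $f$ only through its cell in $\mathcal A_{q+1}$. We have $Y_{q,j}^2\le(\operatorname{tr}\Delta_{q,j})^2I$. Together with (1), this gives
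$$\Big\|\sum_jE_{j-1}Y_{q,j}^2\Big\|^{1/2}\le\sigma_q:=\min(2\delta,d\epsilon_q)\quad\text{on }G.$$
Apply Proposition 1 to $\pm Y_{q,j}$, with $a_q$ and $7u_q$ in place of $a$ and $u$, for all $q$ and all cells. The exceptional events have total probability at most $2\sum_qe^{-3u_q}\le Ce^{-t}$. We work on $G$ outside them.

Fix $f$ and a unit vector $v$, and let $\Lambda_q$ be the sets supplied by the proposition. For fixed $j$, write
$$\theta_q=1\{j\notin\Lambda_q\},\qquad h_q=\langle(V_j(f)-V_j(\pi_qf))v,v\rangle.$$
Summation by parts gives
$$h_0=(1-\theta_0)h_0+\sum_{q=0}^m\theta_q(h_q-h_{q+1})+\sum_{q=1}^m(\theta_{q-1}-\theta_q)h_q+\theta_mh_{m+1}.$$
If $\theta_q=1$, then $|h_q|\le a_q$ and $|h_{q+1}|\le a_q$. Hence
$$(\theta_{q-1}-\theta_q)h_q\le a_{q-1}(1-\theta_q)+a_q(1-\theta_{q-1}).$$
Also $|h_0|\le M\le a_0$ and $a_{q-1}+a_{q+1}\le4a_q$. Therefore
$$h_0\le\sum_{q=0}^m\big[\theta_q\langle Y_{q,j}v,v\rangle+4a_q(1-\theta_q)\big]+a_m.$$

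Sum over $j$, use Proposition 1, and let $m\to\infty$. The same argument applies with the opposite sign. Since $\epsilon_q^2/a_q=a_qu_q$, we obtain
$$\sup_f\|S(f)-S(\pi_0f)\|\le C\sum_q\big(a_qu_q+\sigma_q\sqrt\ell+\min(M,a_qd)\ell^2\big).$$
When $2^q\ge d^2\ell^2$, each of the last two terms is at most $a_qu_q$. There are at most $C\ell$ other levels, and on each of them these two terms total at most $2\delta\sqrt\ell+M\ell^2$. Now use (5), (6), and $\delta[\log N(\delta)]^{1/2}\le J(\delta)$. $\square$

## 3. Proof of Proposition 1

We replace the direction $v$ by predictable density matrices, produced by matrix exponential weights [16]. The passage from such pathwise bounds to martingale inequalities is as in Rakhlin and Sridharan [14]. Indexing predictors by the times of their mistakes is an idea from online learning, see [4]. Mistake bounds for density matrices appear in [1].

For self-adjoint $Z$, let $\Phi(Z)=\log\operatorname{tr}e^Z$ and $\gamma(Z)=e^Z/\operatorname{tr}e^Z$. Then $Z\le\Phi(Z)I$ and $\Phi(0)=\log d$. The Golden–Thompson inequality and the convexity of $\Phi$ give, respectively,
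$$\Phi(Z+X)\le\Phi(Z)+\operatorname{tr}\gamma(Z)(X+X^2)\quad\text{if }X\le I,\tag{7}$$
$$\Phi(Z)\le\Phi(Z+W)-\operatorname{tr}\gamma(Z)W.\tag{8}$$

Put $w_j^2=\sup_{|v|=1}E_{j-1}\langle\Delta_jv,v\rangle^2$. A density matrix is a convex combination of rank one projections. So every $\mathcal E_{j-1}$-measurable density matrix $\phi$ satisfies
$$E_{j-1}(\operatorname{tr}\phi\Delta_j)^2\le w_j^2.\tag{9}$$
The relation $\pm Y_j\le\Delta_j$ gives $|\langle Y_jx,y\rangle|^2\le\langle\Delta_jx,x\rangle\langle\Delta_jy,y\rangle$. Hence
$$Y_j^2\le\|\Delta_j\|\Delta_j.\tag{10}$$

Let $b=4a$, $s=\mu+\sigma/\sqrt\ell$, and $W_j=2s^{-1}E_{j-1}Y_j^2$. For each nonrandom $B\subset\{1,\dots,n\}$, start with $Z_0=0$ and define recursively
$$\phi_j=\gamma\Big(\mu^{-1}\sum_{i\in B,\ i<j}\Delta_i\Big),\qquad\psi_j=\gamma\big(s^{-1}(Z_{j-1}-W_j)\big).$$
Call $j$ *flagged* if one of $\operatorname{tr}\phi_j\Delta_j$, $\operatorname{tr}\psi_j\Delta_j$, $d^{-1}\operatorname{tr}\Delta_j$ exceeds $a/4$. Let $\chi_j$ be the indicator of this event, and put
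$$Z_j=Z_{j-1}-W_j+(1-\chi_j)1\{j\notin B\}Y_j.$$
Finally, define
$$y_j=\operatorname{tr}\psi_jY_j,\qquad z_j=s^{-1}\operatorname{tr}\psi_jY_j^2,\qquad\omega_j=\operatorname{tr}\psi_jW_j=2E_{j-1}z_j,$$
$$\xi_j=(1-\chi_j)(y_j+z_j)+b\chi_j.$$
The matrices $\phi_j,\psi_j$ are $\mathcal E_{j-1}$-measurable. The quantities $\chi_j,\xi_j,\omega_j$ depend on $B$ only through $B\cap\{1,\dots,j-1\}$.

**Claim 1.** $E_{j-1}\exp((\xi_j-\omega_j)/b)\le\exp(Cw_j^2/a^2)$.

*Proof.* If $j$ is not flagged, then $\|\Delta_j\|\le\mu\le s$. So $|y_j|\le a/4$, and (10) gives $0\le z_j\le a/4$. In all cases, therefore, $\xi_j\le b$ and
$$\xi_j\le y_j+|y_j|\chi_j+z_j+b\chi_j,\qquad\xi_j^2\le2y_j^2+\tfrac a2z_j+b^2\chi_j.$$
We have $E_{j-1}y_j=0$. By (9), $E_{j-1}y_j^2\le w_j^2$ and $E_{j-1}\chi_j\le48w_j^2/a^2$. The Cauchy–Schwarz inequality then gives $E_{j-1}|y_j|\chi_j\le7w_j^2/a$. Hence
$$E_{j-1}\big(\xi_j/b+\xi_j^2/b^2\big)\le Cw_j^2/a^2+\omega_j/b.$$
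The claim follows from $e^x\le1+x+x^2$ for $x\le1$. $\square$

**Claim 2.** *On $G$, outside an event of probability at most $e^{-u}$, every $B\subset\{j:\operatorname{tr}\Delta_j>a\}$ satisfies*
$$\sum_{j\notin B}(\xi_j-\omega_j)\le bu+C\epsilon^2/a+2b|B|\log d.$$

*Proof.* Let $p_j=d^{-2}1\{\operatorname{tr}\Delta_j>a\}$. By (9) with $\phi=I/d$, we have $E_{j-1}p_j\le w_j^2/a^2$. Showing the dependence on $B$, put $\Xi_0=1$ and
$$\Xi_k=\sum_{B\subset\{1,\dots,k\}}\ \prod_{j\in B}p_j\prod_{j\le k,\ j\notin B}\exp\big((\xi_j^B-\omega_j^B)/b\big).$$
In passing from $\Xi_{k-1}$ to $\Xi_k$, the term of each $B\subset\{1,\dots,k-1\}$ is multiplied by $p_k+\exp((\xi_k^B-\omega_k^B)/b)$. Claim 1 therefore gives
$$E_{k-1}\Xi_k\le\Xi_{k-1}\exp(Cw_k^2/a^2).$$
Thus $\Xi_n\exp(-Cw(\Delta)^2/a^2)$ has mean at most one. Apply Markov's inequality, and bound each term of $\Xi_n$ by the whole sum. $\square$

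*Proof of Proposition 1.* Fix a sample point at which Claim 2 holds, and a unit vector $v$. Construct $B$ recursively: put $j$ in $B$ if and only if $j$ is not flagged and $\langle\Delta_jv,v\rangle>a$. This is well defined, because $\chi_j$ depends only on the earlier choices. Claim 2 applies to this $B$.

Let $\Lambda$ be the disjoint union of $B$ and the set of flagged indices. It contains every $j$ with $\langle\Delta_jv,v\rangle>a$.

For $j\in B$ we have $0\le\Delta_j\le\mu I$ and $\operatorname{tr}\phi_j\Delta_j\le a/4$. By (7),
$$a|B|\le\sum_{j\in B}\langle\Delta_jv,v\rangle\le\mu\Phi\Big(\mu^{-1}\sum_{j\in B}\Delta_j\Big)\le\mu\log d+\frac{a|B|}2.$$
Hence $b|B|\le8\mu\log d$.

Next, (8) followed by (7) gives
$$s\Phi(Z_j/s)-s\Phi(Z_{j-1}/s)\le\xi_j1\{j\notin\Lambda\}-\omega_j.$$
Sum over $j$. We have $Z_n=\sum_{j\notin\Lambda}Y_j-\sum_jW_j$ and $\omega_j\ge0$, and $\xi_j=b$ at flagged indices. Therefore
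$$\sum_{j\notin\Lambda}\langle Y_jv,v\rangle+b|\Lambda|\le\frac{2\sigma^2}s+s\log d+\sum_{j\notin B}(\xi_j-\omega_j)+b|B|.$$
The first two terms on the right total at most $3\sigma\sqrt\ell+\mu\ell$. Claim 2 and the bound on $b|B|$ complete the proof. $\square$

## 4. Proof of Theorem 2

We use the same summation by parts, with resolvents in place of the indicators $\theta_q$. Each resolvent involves only one level, so no commutation is needed. For $D\ge0$ and $a>0$, put
$$R=a^2(a^2I+D)^{-1},\qquad K=I-R.$$
Then $0\le K\le I$ and $K\le D/a^2$.

**Lemma 3.** *Let $h$ be self-adjoint, with $h^2\le D$. Then*
$$\|RhR\|\le a/2,\qquad(RhR)^2\le a^2K,\qquad\pm(h-RhR)\le(a+\|h\|)K.$$
*Suppose also that $h^2\le D'$, and let $R',K'$ be formed from $D'$ and $a'\le a$. Then*
$$\pm(RhR-R'hR')\le a(K+K').$$

*Proof.* We have $Rh^2R\le RDR=a^2KR$ and $KR\le I/4$. This gives the first two bounds.

For a vector $v$, put $\alpha=|Kv|$ and $\beta=\langle KRv,v\rangle^{1/2}$. Then
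$$\alpha^2+\beta^2=\langle Kv,v\rangle,\qquad|hRv|\le a\beta.$$
It follows that
$$|\langle(h-RhR)v,v\rangle|=|\operatorname{Re}\langle h(2R+K)v,Kv\rangle|\le2a\alpha\beta+\|h\|\alpha^2\le(a+\|h\|)\langle Kv,v\rangle.$$
Define $\alpha',\beta'$ in the same way. Since $R-R'=K'-K$,
$$|\langle(RhR-R'hR')v,v\rangle|=|\operatorname{Re}\langle h(R+R')v,(K'-K)v\rangle|\le a(\beta+\beta')(\alpha+\alpha').$$
The last expression is at most $a(\alpha^2+\beta^2+\alpha'^2+\beta'^2)$. $\square$

*Proof of Theorem 2.* Take the partitions of Lemma 1. If $r$ is given by a square envelope, we first reduce the traces of the brackets. For positive operators $D,D'$, the parallel sum $D:D'$ is the positive operator with
$$\langle(D:D')v,v\rangle=\inf_{x+y=v}\big(\langle Dx,x\rangle+\langle D'y,y\rangle\big),$$
see [2]. If $h^2\le D$ and $h^2\le D'$, then $h^2\le2(D:D')$, because $|hv|^2\le2|hx|^2+2|hy|^2$. So we may replace each bracket $D_j$ by $2(D_j:4\Gamma_j)$, which is at most $2D_j$ and at most $8\Gamma_j$.

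Let $D_{q,j}$ be the resulting bracket for the cell of $f$ in $\mathcal A_q$. Form $R_{q,j}$ and $K_{q,j}$ from $D_{q,j}$ and $a_q$, and put
$$X_{q,j}=R_{q,j}\big(V_j(\pi_{q+1}f)-V_j(\pi_qf)\big)R_{q,j}.$$
Each of the three operators $\pm X_{q,j}/a_q$ and $K_{q,j}$ has norm at most one, and has square at most $K_{q,j}$. On $G$,
$$\Big\|\sum_jE_{j-1}K_{q,j}\Big\|\le2\epsilon_q^2/a_q^2=2u_q.$$
In the envelope case, $\sum_jE\operatorname{tr}K_{q,j}\le8r\delta^2/a_q^2\le8ru_q^3$.

Apply Lemma 2 to these three sequences with $y=7u_q$, for all $q$ and all cells of $\mathcal A_{q+1}$. Since $r\le e^u$, the exceptional events have total probability at most $C\sum_qu_q^3e^{-2u_q}\le Ce^{-t}$. On $G$ outside them, for all $f$ and $q$,
$$\Big\|\sum_j(X_{q,j}-E_{j-1}X_{q,j})\Big\|\le9a_qu_q,\qquad\Big\|\sum_j(K_{q,j}+E_{j-1}K_{q,j})\Big\|\le13u_q.\tag{11}$$

Fix $j$, suppress it from the notation, and put $h_q=V_j(f)-V_j(\pi_qf)$. We have the identity
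$$h_0-\sum_{q<m}X_q=(h_0-R_0h_0R_0)+\sum_{q=1}^m(R_{q-1}h_qR_{q-1}-R_qh_qR_q)+R_mh_mR_m.$$
Here $h_q^2$ is bounded by both $D_{q-1}$ and $D_q$, and $\|h_0\|\le2a_0+2F_j1\{F_j>M\}$. Lemma 3 gives
$$\pm\Big(h_0-\sum_{q<m}X_q\Big)\le\Theta:=4\sum_{q\le m}a_qK_q+\big(2F_j1\{F_j>M\}+a_m\big)I.\tag{12}$$

Replacing $f$ by $\pi_mf$ changes neither $\Theta$ nor the $X_q$ with $q<m$. Taking conditional expectations in (12) for these countably many points gives, almost surely for all $f$ and $m$,
$$\pm\sum_{q<m}E_{j-1}X_q\le E_{j-1}\Theta.$$
Combine this with (12), sum over $j$, and use (11). Letting $m\to\infty$, we obtain
$$\sup_f\|S(f)-S(\pi_0f)\|\le61\sum_qa_qu_q+2L_M.$$
The theorem now follows from (5) and (6). $\square$

## 5. Applications to stationary martingale differences and covariance matrices

Let $T$ be an invertible ergodic measure preserving transformation, and let $\mathcal M_j=T^{-j}\mathcal M_0$ be an increasing filtration. Let $\mathcal F$ be a class of $\mathcal M_0$-measurable self-adjoint Hilbert–Schmidt operators with $E(f\mid\mathcal M_{-1})=0$. Put
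$$Z_n(f)=n^{-1/2}\sum_{j=1}^nf\circ T^j.$$

**Theorem 4.** *Suppose that $f^2\le\Gamma$ for all $f\in\mathcal F$, where $\Gamma$ is $\mathcal M_0$-measurable and $E\operatorname{tr}\Gamma<\infty$. Let $\kappa\ge0$ be an integrable random variable. Suppose that for each $k\ge1$ there is a partition of $\mathcal F$ into $N_k$ sets $A$, with $\mathcal M_0$-measurable operators $D_A$ of integrable trace, such that*
$$(f-g)^2\le D_A\quad(f,g\in A),\qquad\|E(D_A\mid\mathcal M_{-1})\|\le4^{-k}\kappa.$$
*If $\sum_k2^{-k}[\log N_k]^{1/2}<\infty$, then $Z_n\Rightarrow Z$ in $B(\mathcal F,H)$. The limit is a centered Gaussian process with the same covariances as $(f)_{f\in\mathcal F}$.*

*Proof.* Add the trivial partition at level $0$, with bracket $4\Gamma$, and enlarge $\kappa$ by $4E(\operatorname{tr}\Gamma\mid\mathcal M_{-1})$. Put $c^2=E\kappa+1$ and
$$G_n=\Big\{n^{-1}\sum_{j\le n}\kappa\circ T^j\le c^2\Big\}.$$
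The ergodic theorem gives $P(G_n)\to1$. We have $N_{\square,n}(c2^{-k})\le N_k$, which gives (4).

Let $\rho(f,g)$ be the infimum of $c2^{-k}$ over those $k$ for which $f$ and $g$ share a cell at every level up to $k$. This pseudometric is totally bounded and satisfies (2). Condition (3) holds with $F_{nj}^2=n^{-1}\operatorname{tr}\Gamma\circ T^j$.

Finite rank compressions of $(Z_n(f_1),\dots,Z_n(f_p))$ converge by the CLT for stationary ergodic martingale differences [5]. By orthogonality, the mean squared Hilbert–Schmidt error of compression does not depend on $n$, and it tends to zero as the projections increase to $I$. So the finite dimensional distributions converge, and Theorem 3 applies. $\square$

*Remark 2.* For IID observations, $\kappa$ is constant. Centering replaces $D_A$ by $2D_A+2ED_A$. Thus a square envelope of integrable trace, and a finite bracketing integral for the size $\|ED\|^{1/2}$, imply the uniform CLT in operator norm. For $d=1$ this is the theorem of Ossiander [13].

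Our last application concerns weighted covariance matrices of adaptively collected data.

**Corollary 1.** *Let $(X_j,U_j)$ be adapted, with $X_j\in\mathbb R^d$ and $|X_j|^2\le R$ for a number $R\ge1$. Suppose that, for some probability measure $Q$,*
$$E_{j-1}\big[g(U_j)\langle X_j,v\rangle^4\big]\le\int g\,dQ$$
*for all measurable $g\ge0$ and all unit vectors $v$. Let $\mathcal F$ be a countable class of measurable functions bounded by one, and put*
$$J=\int_0^2[\log N_{[\,]}(\epsilon,\mathcal F,L_2(Q))]^{1/2}d\epsilon.$$
*Then, with $\ell=\log(ed)$,*
$$E\sup_f\Big\|\frac1n\sum_{j\le n}\big(f(U_j)X_jX_j^*-E_{j-1}f(U_j)X_jX_j^*\big)\Big\|\le C\Big(\frac J{\sqrt n}+\sqrt{\frac{R\ell^3}n}+\frac{R\ell^3}n\Big).$$

*Proof.* A scalar bracket of width $g\le2$ gives the order bracket
$$\Delta_j=g(U_j)X_jX_j^*+E_{j-1}g(U_j)X_jX_j^*.$$
It satisfies $\|\Delta_j\|\le4R$ and $w(\Delta)\le2\sqrt n\,\|g\|_{L_2(Q)}$. Condition (1) holds with $\delta=4\sqrt{nR}$, and $N_{[\,]}(\epsilon)=1$ for $\epsilon\ge4\sqrt n$. Apply Theorem 1 with $M=4R$, and integrate over $t$. $\square$

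*Remark 3.* When $R$ is of order $d$, the bound is small as soon as $n\gg J^2+d\log^3(ed)$. The same brackets, used in Theorem 2, give the entropy term $J\sqrt{d/n}$. The corollary covers, for instance, any countable class of monotone weights with values in $[0,1]$, for which $J\le C$ by Theorem 2.7.5 of [17].
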